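# Zero Variance Without Learning: Monte Carlo on Discrete Markov Chains with a Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the expected total score of a discrete Markov chain with nonnegative scores. We are given a $p$-dimensional linear model, with unknown coefficients, for the expected score as a function of the starting state. Rows of the transition matrix are finite and can be read, and cost is the number of rows read. We give a particle method that makes one forward pass and never fits the model. If the model is exact, the only error comes from stopping the pass, so for bounded lifetimes the variance is zero. For an arbitrary model, an average of $(r+2)p$ particles gives a further error of order $D/\sqrt r$ in probability, where $D$ is a weighted error of best approximation by the model. For lifetimes at most $H$, and $D$ at most $\eta$ times the answer, relative error $\varepsilon$ costs $O(pH(1+\eta^2/\varepsilon^2))$. No algorithm, adaptive or not, has a smaller worst-case order on this class. A model that is correct only to within a factor $K$ gives a cost polynomial in $p$, $H$, $K$ and $1/\varepsilon$, whatever the number of states and however rare the score.

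*AMS subject classification.* 65C05.
*Key words and phrases.* Balanced resampling, complexity, Monte Carlo, rare events, zero-variance solution.

## 1. Introduction and motivation

In a shielding calculation almost every simulated particle is absorbed before it contributes to the answer. Similar difficulties arise in reliability, queueing and epidemic models. The usual remedy is to steer the simulation with an importance function. The ideal choice is the expected future score $\mu$, which gives zero variance but is itself the unknown.

Adaptive importance sampling attacks this circularity by estimating $\mu$, simulating with the estimate, and repeating. Booth (1985) observed exponential convergence for such schemes. Kollman, Baggerly, Cox and Picard (1999) proved it for a finite chain whose $\mu$ lies exactly in a known linear model, provided the number of replications exceeds a nonconstructive threshold. Their discussion raises the questions that decide whether the approach is useful. How much simulation is needed? What can be done with an approximate model, such as a truncated series? When is Monte Carlo better than a deterministic method?

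Baggerly, Cox and Picard (2000) extended the convergence theorem to general state spaces, and Ahamed, Borkar and Juneja (2006) gave a stochastic approximation version. Quantitative guarantees have mostly come from other fields. Cheng and Weare (2024) obtain relative accuracy at a cost polynomial in the number of states. When an approximation to $\mu$ is *given*, a polynomial factor of error can be tolerated [Sinclair and Jerrum (1989)], and Golowich et al. (2026) bound the error of particle filters in terms of chi-square divergences of the given approximation. Foster, Mhammedi and Rohatgi (2025) learn an unknown importance function whose logarithm is linear in known features.

We treat a linear model whose coefficients are unknown and which may also be wrong. We show that fitting it is unnecessary. A small population of weighted particles can be thinned in a way that suits every member of the model at once. For discrete chains with finite, readable transition rows and nonnegative scores, we prove the following.

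1. With an exact model, one pass with $O(p)$ particles has no error except the score not yet collected. On a finite transient chain this gives exponential convergence at an explicit rate, with no replication threshold.
2. With any model, an average of $(r+2)p$ particles adds an error of order $D/\sqrt r$ in probability. Here $D$ measures the error of the *best* coefficients, which the algorithm never sees (Theorem 1).
3. For bounded lifetimes and a given relative size of $D$, the resulting cost is optimal in the worst case among all algorithms, up to an absolute constant (Theorem 2).
4. If lifetimes are at most $H$ and the model is accurate to a factor $K>1$ at every state, the cost is polynomial. For this narrower class, with $H$ not too small, the optimal order as $\varepsilon\to0$ is $(\sqrt K-1)^2H^2/\varepsilon^2$. An adaptive variant attains it (Theorem 3).

The ingredients have a history. Thinning that preserves feature sums is the recombination of Litterer and Lyons (2012) and, in unbiased form, the balanced sampling of Deville and Tillé (2004). For indicators of bins it goes back to the weighted ensemble method of Huber and Kim (1996). Recombination alone would give item 1. Our thinning step is a constrained random walk in the manner of Lovett and Meka (2015) and Bansal (2019), and we prove its properties for completeness. Sensitivities are due to Langberg and Schulman (2010).

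The closest algorithm is that of Bhattacharyya, Cormode, Fu and Meel (2026), who thin by Lewis weights at each step. Their features evolve exactly linearly, and their target is a sum of absolute values of linear forms. We assume no relation between the features and the dynamics, and our error vanishes with the approximation error. For a single integral, bounds of that last kind appear in Migliorati and Nobile (2022).

Section 2 describes the method. Section 3 proves the error bound, and Section 4 proves optimality. Section 5 gives examples, and Section 6 discusses limitations.

## 2. Description of the method

Let $\langle X_n\rangle_{n\ge0}$ be a Markov chain on $S\cup\{\Delta\}$, where $S$ is countable and $\Delta$ is the death state. The chain starts at $o\in S$ and dies at time $\tau$. Let $P=(p_{ij})$ be the transition matrix restricted to $S$. A move from $i\in S$ to $j$ scores $s_{ij}\ge0$. Put $b(i)=\sum_jp_{ij}s_{ij}$, including $j=\Delta$. The expected total score is $\mu=\sum_{n\ge0}P^nb$, and

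$$\mu=b+P\mu. \tag{1}$$

We wish to estimate $\mu_o=\mu(o)$.

For a measure $v$ and a function $f$ on $S$, write $v(f)=\sum_iv_if(i)$. Let $\nu_n$ be the law of $X_n$ restricted to $S$, and let $S_n$ be its support. The chain has *horizon* $H$ if $\tau\le H$, that is, $\nu_H=0$.

Each state has a feature vector $x(i)\in\mathbb R^p$. The *model* is the space

$$V=\{\,i\mapsto x(i)^T\beta:\ \beta\in\mathbb R^p\,\}.$$

A *visit* to state $i$ reveals the probabilities $p_{ij}$, the scores $s_{ij}$ and the features of the successors $j$. This is the information used for one transition in Kollman et al. (1999). We measure cost in visits.

### 2.1. Balanced resampling

Let $v$ be a measure with finite support $I$, and let $\pi_i>0$, $i\in I$, be given *targets*. We thin $v$ by running a continuous-time jump process $z(t)\in[0,\infty)^I$ from $z(0)=\pi$.

Put $a_i=v_ix(i)/\pi_i$. In state $z$, let $A=\{i:z_i>0\}$, and let $\Pi$ be the orthogonal projection of $\mathbb R^A$ onto

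$$\Big\{y:\ \sum_{i\in A}y_i\sqrt{z_i}\,a_i=0\Big\}.$$

If $\Pi=0$, the process stays where it is. Otherwise, for $j\in A$ define the vector $d^j$ by $d^j_i=\sqrt{z_i}\,\Pi_{ij}$ on $A$ and $d^j_i=0$ off $A$. Let $\gamma$ be the largest number such that $z\pm\gamma d^j\ge0$ for all $j\in A$. Each of the $2|A|$ moves $z\to z\pm\gamma d^j$ occurs at rate $1/(2\gamma^2)$.

The output is the measure $w$ with $w_i=v_iz_i(4)/\pi_i$. If $v=0$, the output is $0$.

### 2.2. The one-pass algorithm

The *sensitivity* of $i\in I$ is

$$\sigma_i=\max\{\,v_i|g(i)|:\ g\in V,\ v(|g|)\le1\,\}. \tag{2}$$

It is the largest share of the total importance that any member of the model assigns to particle $i$. It can be computed by a linear program.

Fix $r>0$. The algorithm has two parts.

I. Let $w_0$ be the unit mass at $o$, and let $Y_0=0$.

II. For $n=1,2,\ldots$:

1. Visit the states in the support of $w_{n-1}$. Set $Y_n=Y_{n-1}+w_{n-1}(b)$ and $v_n=w_{n-1}P$.
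2. Compute the sensitivities $\sigma_i$ of $v_n$.
3. Obtain $w_n$ from $v_n$ by balanced resampling with targets $\pi_i=r\sigma_i$.

The estimate after $n$ steps is $Y_n$. There is no initial guess, design or regression, and the weights $w_n$ do not depend on the scores.

We shall also use two modifications, both of which change only the targets. One incorporates a known importance function (Proposition 1). The other fits one from pilot runs (Theorem 3).

## 3. Proof of the error bound

The following conditions are in force throughout.

**Assumption 1.** Each row of $P$ has finitely many nonzero entries.

**Assumption 2.** $\mu_o<\infty$.

**Assumption 3.** $x(i)\ne0$ for every $i$.

The last one makes the sensitivities positive, and it can be arranged by adding a constant feature. None of the three concerns the accuracy of the model, which we now quantify.

Call $h$ a *guide* if $h(i)=\|x(i)\|$ for some seminorm on $\mathbb R^p$. For example, $|g|$ is a guide for every $g\in V$. Consider sequences of functions $g_n\in V$, guides $h_n$ and finite functions $u_n\ge0$ such that, on $S_n$,

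$$h_n\le u_n\quad(n\ge1),\qquad Pu_{n+1}\le u_n\quad(n\ge0). \tag{3}$$

The *defect* $D\in[0,\infty]$ of the model is defined by

$$D^2=\inf\ u_0(o)\sum_{n\ge1}\nu_n\!\left(\frac{(\mu-g_n)^2}{h_n}\right). \tag{4}$$

The infimum is over all such sequences for which the sum is finite, with $0/0=0$. Thus $g_n$ approximates $\mu$, the guide $h_n$ weights the residual, and $u_0(o)$ bounds the expected value of the guide at any stopping time. The algorithm knows none of these functions.

**Theorem 1.** *Under Assumptions 1–3, for every $r>0$, the estimate $Y_n$ costs at most $(r+2)pn$ visits on average. It increases to a limit $Y_\infty$ with*

$$EY_\infty=\mu_o,\qquad E(Y_\infty-Y_n)=\nu_n(\mu),$$

*and for every $t>0$,*

$$\Pr\{|Y_\infty-\mu_o|>t\}\le\frac{4D}{t\sqrt r}. \tag{5}$$

*If the chain has horizon $H$, then $Y_\infty=Y_H$.*

Before the proof we bound $D$ in three situations.

*An exact model.* If $\mu\in V$, then $D=0$ and $Y_\infty=\mu_o$ with probability 1. Suppose also that $S$ is finite and $P$ has spectral radius $\rho<1$. For $\theta<-\log\rho$ we have $\sum_ne^{\theta n}\nu_n(\mu)<\infty$. Hence $e^{\theta n}(\mu_o-Y_n)\to0$ with probability 1, for every $r>0$.

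*A model accurate to a factor.* Call the model *$K$-accurate* if for each $n\ge1$ there is $f_n\in V$ with

$$\mu\le f_n\le K\mu\quad\text{on }S_n. \tag{6}$$

Put $\kappa=(\sqrt K-1)^2$. Take $g_n=f_n/\sqrt K$, $h_n=|f_n|$ and $u_n=K\mu$. For $1\le y\le K$ we have $|y^{-1/2}-(y/K)^{1/2}|\le1-K^{-1/2}$. With $y=f_n/\mu$ this gives, on $S_n$,

$$h_n\le K\mu,\qquad (\mu-g_n)^2/h_n\le\kappa\mu/K. \tag{7}$$

Therefore

$$D^2\le\kappa\,\mu_o\sum_{n\ge1}\nu_n(\mu),\qquad\text{and}\qquad D^2\le\kappa H\mu_o^2\ \text{ for horizon }H. \tag{8}$$

*A model accurate on average.* Let $f_n\in V$ be nonnegative on $S_n$, scaled so that $\nu_n(f_n)=\nu_n(\mu)$. Let $\chi_n^2$ be the chi-square divergence of the law proportional to $\mu\nu_n$ from the law proportional to $f_n\nu_n$, with $\chi_n=0$ if $\nu_n(\mu)=0$. Take $g_n=f_n$, $h_n=\chi_n|f_n|$ and $u_n=\sum_{k\ge\max(n,1)}P^{k-n}h_k$. Both factors in (4) equal $\sum_n\chi_n\nu_n(\mu)$, so

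$$D\le\mu_o\sum_{n\ge1}\chi_n.$$

These are the divergences that Golowich et al. (2026) use for a given approximation. Here they may be minimized over the model.

The proof of Theorem 1 needs two lemmas. The first is the classical Auerbach basis argument.

**Lemma 1.** *The sensitivities satisfy $\sum_i\sigma_i\le p$. Moreover $v_ih(i)\le\sigma_iv(h)$ for every guide $h$ and every $i\in I$.*

**Proof.** The restrictions to $I$ of members of $V$ form a space of dimension $q\le p$, with norm $v(|g|)$. Choose unit vectors $g_1,\ldots,g_q$ maximizing the absolute value of their determinant. By Cramer's rule, every $g$ of norm at most 1 is a combination of them with coefficients in $[-1,1]$. Thus $\sigma_i\le\sum_lv_i|g_l(i)|$, and summing over $i$ proves the first claim.

Given $h$ and $i$, the Hahn–Banach theorem provides $g\in V$ with $|g|\le h$ and $g(i)=h(i)$. Then $v_ih(i)\le\sigma_iv(|g|)\le\sigma_iv(h)$. □

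**Lemma 2.** *Balanced resampling makes at most $2|I|^2$ jumps on average. Its output satisfies:*

(a) *$w(g)=v(g)$ for all $g\in V$;*

(b) *$Ew=v$, and $\operatorname{Var}w(f)\le4\sum_iv_i^2f(i)^2/\pi_i$ for every function $f$;*

(c) *$E|\operatorname{supp}w|\le2p+\sum_i\pi_i$.*

**Proof.** By the choice of $\gamma$, at least one of the $2|A|$ equally likely moves makes a coordinate vanish. Such a coordinate stays at zero. This proves the bound on the number of jumps. Since $\sum_id^j_ia_i=0$, the vector $\sum_iz_ia_i$ is conserved, which is (a).

Let $T_k$ be the time of the $k$th jump. Only finitely many states can be reached by time $T_k$, so Dynkin's formula applies to the stopped process. The moves are symmetric, so $z(t\wedge T_k)$ is a martingale with mean $\pi$. For $c\in\mathbb R^I$, the drift of $(c^Tz)^2$ is

$$\sum_{j\in A}(c^Td^j)^2=\big\|\Pi\,(c_i\sqrt{z_i})_{i\in A}\big\|^2\le\sum_ic_i^2z_i.$$

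Hence $\operatorname{Var}\,c^Tz(4\wedge T_k)\le4\sum_ic_i^2\pi_i$. This bound gives uniform integrability, so we may let $k\to\infty$. Taking $c_i=v_if(i)/\pi_i$ proves (b).

For (c), set $\Pi_{ii}=1$ when $z_i=0$, and define the clock $C_i(t)=\int_0^t\Pi_{ii}\,ds$. The range of $\Pi$ has codimension at most $p$ in $\mathbb R^A$, so $\sum_i(1-\Pi_{ii})\le p$. The nonnegative numbers $4-C_i(4)$ therefore sum to at most $4p$, and at most $2p$ indices have $C_i(4)<2$. It remains to show that

$$\Pr\{z_i(4)>0,\ C_i(4)\ge2\}\le\pi_i. \tag{9}$$

Fix $0<\delta<2$. Let $T$ be the first time at which $C_i=2-\delta$, or 4 if that is earlier. Up to time $T$ put

$$\lambda=\frac{2}{2-C_i},\qquad F=e^{-\lambda z_i}.$$

Then $\lambda(0)=1$ and $\lambda'=\lambda^2\Pi_{ii}/2$. The drift of $F$ is

$$F\Big[-\lambda'z_i+\gamma^{-2}\sum_j\big(\cosh(\lambda\gamma d_i^j)-1\big)\Big]\ \ge\ F\Big[-\lambda'z_i+\frac{\lambda^2z_i}{2}\sum_j\Pi_{ij}^2\Big]=0,$$

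because $\sum_j\Pi_{ij}^2=\Pi_{ii}$. When $z_i=0$ or $\Pi=0$, $F$ is constant. So $F$ is a bounded submartingale up to $T$, and

$$E[1-F(T)]\le1-e^{-\pi_i}\le\pi_i.$$

On the event in (9), $z_i$ takes finitely many values during $[0,4]$, all positive, while $\lambda(T)=2/\delta$. Thus $F(T)\to0$ on that event as $\delta\to0$. Fatou's lemma gives (9). □

**Proof of Theorem 1.** Lemmas 1 and 2(c) give $E|\operatorname{supp}w_n|\le(r+2)p$, which bounds the cost. By Lemma 2(b) and induction, $Ev_n=Ew_n=\nu_n$. Hence $EY_n=\sum_{k<n}\nu_k(b)=\mu_o-\nu_n(\mu)$, and the statements about means follow by monotone convergence. With horizon $H$ we have $w_H=0$, so $Y_\infty=Y_H$.

Define

$$M_n=Y_n+w_n(\mu),\qquad M_0=\mu_o.$$

Take sequences as in (3), with a finite sum $B$ in (4), and put $e_n=\mu-g_n$. By (1) and Lemma 2(a),

$$M_n-M_{n-1}=w_n(\mu)-v_n(\mu)=w_n(e_n)-v_n(e_n). \tag{10}$$

So the part of $\mu$ that lies in the model contributes no noise. Let $\mathcal F_n$ be the history through step $n$; note that $v_n$ is $\mathcal F_{n-1}$-measurable. By Lemma 2(b), $M_n$ is a nonnegative martingale. Its limit is $Y_\infty$, since $Ew_n(\mu)\to0$.

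On $S_n$, $e_n$ vanishes wherever $h_n$ does, because $B<\infty$. Where $h_n(i)>0$, Lemma 1 gives $(v_n)_i/\sigma_i\le v_n(h_n)/h_n(i)$. Lemma 2(b) now yields

$$E\big[(M_n-M_{n-1})^2\mid\mathcal F_{n-1}\big]\le\frac4r\,v_n(h_n)\,v_n(e_n^2/h_n). \tag{11}$$

We control the first factor by (3). We have $v_{n+1}(u_{n+1})=w_n(Pu_{n+1})\le w_n(u_n)$, and the last quantity has conditional mean $v_n(u_n)$ given $\mathcal F_{n-1}$. Thus $v_n(u_n)$ is a nonnegative supermartingale, starting from a value at most $u_0(o)$. For $a>0$, the maximal inequality gives

$$\Pr\Big\{\sup_nv_n(h_n)>a\Big\}\le u_0(o)/a. \tag{12}$$

Let

$$\widetilde M_n=\sum_{k=1}^n(M_k-M_{k-1})\,I[v_k(h_k)\le a],$$

where $I[\cdot]$ is an indicator. This is a martingale, and it equals $M_n-\mu_o$ for all $n$ outside the event in (12). By (11) and $Ev_k=\nu_k$, we have $E\widetilde M_n^2\le4aB/r$. Doob's inequality and (12) give

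$$\Pr\Big\{\sup_n|M_n-\mu_o|>t\Big\}\le\frac{u_0(o)}a+\frac{4aB}{rt^2}.$$

The infimum over $a$ is $4\sqrt{u_0(o)B}/(t\sqrt r)$. The algorithm does not depend on the chosen sequences, so we may take the infimum over them as well. This proves (5). □

The first modification uses known functions $\phi_n\ge0$ and gives a variance bound.

**Proposition 1.** *Replace the targets at step $n$ by $\pi_i=r\sigma_i+(v_n)_i\phi_n(i)$. Then $E|\operatorname{supp}w_n|\le(r+2)p+\nu_n(\phi_n)$, the statements about means in Theorem 1 remain true, and*

$$\operatorname{Var}Y_\infty\le4\sum_{n\ge1}\inf_{g\in V}\nu_n\big((\mu-g)^2/\phi_n\big).$$

**Proof.** The first two claims follow as before. By (10) and Lemma 2(b), the $n$th increment of $M$ has conditional variance at most $4v_n((\mu-g)^2/\phi_n)$ for each $g\in V$. Take expectations, minimize over $g$, sum over $n$, and apply Fatou's lemma. □

## 4. Proof of optimality

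For a class $\mathcal C$ of problems, consider randomized algorithms that estimate $\mu_o$ to within $\varepsilon\mu_o$, with probability at least $3/4$, on every problem in $\mathcal C$. Let $W(\mathcal C,\varepsilon)$ be the infimum of their worst-case expected numbers of visits. Our lower bounds hold even if the algorithm is told $S$ and $x$ in advance and may visit any state.

Let $\mathcal D(p,H,\eta)$ consist of the problems with $p$ features, horizon $H$ and $D\le\eta\mu_o$.

**Theorem 2.** *For $p\ge1$, $H\ge2$, $\eta\ge0$ and $0<\varepsilon\le1/4$,*

$$\frac1{68}\,pH\Big(1+\frac{\eta^2}{\varepsilon^2}\Big)\le W\big(\mathcal D(p,H,\eta),\varepsilon\big)\le256\,pH\Big(1+\frac{\eta^2}{\varepsilon^2}\Big).$$

*The one-pass algorithm achieves the upper bound.*

**Proof.** For the upper bound, apply Theorem 1 with $r=1+256\eta^2/\varepsilon^2$.

For the lower bound, let $m=1+\lfloor\eta^2/(16\varepsilon^2)\rfloor$. Take $p$ blocks, each consisting of $H-1$ layers of $m$ states. From $o$ the chain moves to a uniformly chosen first-layer state. It then moves uniformly to the next layer of the same block, and it dies after the last layer. The $l$th feature is the indicator $1_l$ of block $l$, and $x(o)$ is any nonzero vector.

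In the null problem, moves out of $o$ score 1 and all others score 0. Then $\mu_o=1$ and $D=0$.

For a state $j$ in block $l$ and layer $n$, form an alternative by giving the moves out of $j$ the score $4\varepsilon pm$. Then $\mu_o=1+4\varepsilon$. On each layer other than the $n$th, $\mu$ is a multiple of $1_l$ and is fitted exactly. On layer $n$ take $g_n=4\varepsilon p\,1_l$. Take $h_k=u_k=1_l$ for $k\ge1$, and $u_0(o)=1/p$. Then

$$D^2\le\frac1p\cdot\frac{(4\varepsilon p)^2(m-1)}p=16\varepsilon^2(m-1)\le\eta^2,$$

so the alternative belongs to the class.

The acceptable outputs for the null and the alternative are disjoint, since $1+\varepsilon<(1-\varepsilon)(1+4\varepsilon)$. The two runs can be coupled to agree until $j$ is visited. So on the null problem the algorithm visits $j$ with probability at least $1/2$. Summing over $j$, the expected cost is at least $pm(H-1)/2$. Finally, $H-1\ge H/2$ and $m\ge(1+\eta^2/\varepsilon^2)/17$. □

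Thus adaptation cannot improve the worst-case order when accuracy is measured by the defect. We next ask what it can do under the stronger hypothesis (6). Let $\mathcal U(p,H,K)$ consist of the problems with $p$ features, horizon $H$ and a $K$-accurate model.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $K>1$, $\kappa=(\sqrt K-1)^2$, $0<\varepsilon\le1/4$ and $W=W(\mathcal U(p,H,K),\varepsilon)$. Then*

$$W\le C\min\Big\{pH+\frac{p\kappa H^2}{\varepsilon^2},\ \ \frac{\kappa H^2}{\varepsilon^2}+K^2p^4H^3\log(2KpH)\Big\}. \tag{13}$$

*If $H-1\ge8\log(2p)/\min(1,K-1)$, then also*

$$W\ge c\,\kappa H^2\Big(\frac1{\varepsilon^2}+\frac p{\log^2(2p)}\Big). \tag{14}$$

Suppose that $H$ satisfies the last condition. For fixed $\varepsilon$ and $\kappa H\ge1$, one pass is then optimal to within a factor $O(\log^2(2p))$. As $\varepsilon\to0$, the optimal order is $\kappa H^2/\varepsilon^2$, with no factor $p$. Quadratic dependence on $H$ is familiar from sampling with a given approximation [Hayes and Sinclair (2010)].

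**Proof of (13).** The first bound follows from (8) and Theorem 1. For the second we change the targets. Put

$$N=768\kappa H/\varepsilon^2,\qquad m=\lceil Kp^3\rceil,\qquad J=\lceil8\log(8Hm)\rceil.$$

At step $n$, write $v=v_n$, and suppose that its support $I$ is nonempty. Draw $i_1,\ldots,i_m$ independently from $I$ with probabilities proportional to $\sigma_i$. From each $i_k$ run the one-pass algorithm $J$ times with $r=2304\kappa H$. Let $y_k$ be $3/2$ times the median result.

Let $\hat g$, regarded as a function on $I$, minimize $v(|g|)$ over $g\in V$ subject to $g(i_k)\ge y_k$ for all $k$. Break ties by minimizing $v(g^2)$, which makes the solution unique. Take $\hat g=0$ if the constraints are infeasible. Resample with

$$\pi_i=\frac{N\sigma_i}p+\frac{Nv_i|\hat g(i)|}{v(|\hat g|)},$$

omitting the second term if $\hat g=0$.

Since $\sum_i\pi_i\le2N$, the main pass costs at most $(2p+2N)H$ visits on average. The pilot runs cost at most $HmJ(2304\kappa H+2)pH$. As $\kappa\le K$, the total has the required order.

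We turn to the error. The chain started from $i_k$ again has a $K$-accurate model. By (5) and (8), each pilot is within $\mu(i_k)/3$ of $\mu(i_k)$ with probability at least $3/4$. By Hoeffding's inequality,

$$\mu(i_k)\le y_k\le2\mu(i_k) \tag{15}$$

fails with probability at most $e^{-J/8}\le1/(8Hm)$. For the analysis, replace $y_k$ by $\mu(i_k)$ whenever (15) fails. This changes the run with probability at most $1/8$. Given the past, the pairs $(i_k,y_k)$ are still independent and identically distributed. The function $2f_n$ is now feasible, so $v(|\hat g|)\le2Kv(\mu)$.

Let $G=\{i\in I:\hat g(i)<\mu(i)\}$. We claim that, given the past,

$$E\sum_{i\in G}\sigma_i\le p^2/m. \tag{16}$$

We use the leave-one-out argument of Calafiore and Campi (2005). Add an independent pair $(i_{m+1},y_{m+1})$, and let $g^*$ solve the problem with $m+1$ constraints. The functions strictly better than $g^*$, in the lexicographic order of $(v(|g|),v(g^2))$, form a convex set. This set and the $m+1$ half-spaces have empty intersection, while the half-spaces alone do not. By Helly's theorem, $g^*$ already solves the problem for some $p$ or fewer of the constraints. Deleting any other constraint leaves the solution unchanged. By exchangeability,

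$$\Pr\{\hat g(i_{m+1})<y_{m+1}\}\le p/(m+1).$$

Since $y_{m+1}\ge\mu(i_{m+1})$ and $\sum_i\sigma_i\le p$, (16) follows.

Now use (10) with $e=\mu-f_n/K$, so that $0\le e\le(1-1/K)\mu$ on $I$. Put $\kappa'=K(1-1/K)^2$, and note that $\kappa'\le4\kappa$. Off $G$ we have $|\hat g|\ge\mu$, and the second term of the targets gives

$$\sum_{i\notin G}\frac{v_i^2e(i)^2}{\pi_i}\le\frac{2\kappa'v(\mu)^2}N.$$

On $G$ use the first term, together with $v_i\mu(i)\le v_if_n(i)\le K\sigma_iv(\mu)$. By (16),

$$E\sum_{i\in G}\frac{v_i^2e(i)^2}{\pi_i}\le\frac{\kappa'Kp\,v(\mu)^2}N\cdot\frac{p^2}m\le\frac{\kappa'v(\mu)^2}N.$$

Resampling is unbiased given the pilots, so $M_n$ is still a martingale. Also $v_n(\mu)\le M_{n-1}$. Lemma 2(b) therefore gives $EM_n^2\le(1+48\kappa/N)EM_{n-1}^2$. Hence

$$\operatorname{Var}Y_H\le(e^{\varepsilon^2/16}-1)\mu_o^2\le\varepsilon^2\mu_o^2/8.$$

By Chebyshev's inequality, the total failure probability is at most $1/8+1/8$. □

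**Proof of (14).** Put $L=H-1$. Use the states and features from Theorem 2, but with $q\le p$ blocks and with layer size $m$ as large as we please. Give each state in the blocks a *type* $a\in\{1,1/K\}$.

The chain enters the first layer uniformly. From a state of type $a$ before layer $L$, it survives with probability $a$ and moves uniformly to the next layer of its block. From layer $L$ it dies and scores $a$. There are no other scores.

Let $\bar a_{ln}$ be the average type in layer $n$ of block $l$. A state of type $a$ there has $\mu=a\prod_{k>n}\bar a_{lk}$. So the model is $K$-accurate for every assignment of types, and

$$\mu_o=\frac1q\sum_{l=1}^q\prod_{n=1}^L\bar a_{ln}.$$

Under a law $\mathbb P_0$, let the types be independent and equal to 1 with probability $\theta_0=1/(K+1)$. Their mean is $a_0=2/(K+1)$. Define $\alpha$ by $(1+\alpha)^L=1+4\varepsilon q$, and put $y=\log(1+4\varepsilon q)\le\log(2p)$. The hypothesis on $H$ gives

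$$\alpha\le2y/L\le(K-1)/4.$$

Under $\mathbb P_l$, change the probability in block $l$ alone to

$$\theta_1=\theta_0+\frac{2\alpha K}{K^2-1}\le\frac{1+\theta_0}2.$$

The mean type in that block becomes $(1+\alpha)a_0$. As $m\to\infty$, $\mu_o$ tends in probability to $a_0^L$ under $\mathbb P_0$ and to $(1+4\varepsilon)a_0^L$ under $\mathbb P_l$. For large $m$, comparing the output with a fixed threshold therefore tests $\mathbb P_0$ against $\mathbb P_l$ with both error probabilities at most $1/3$. By Pinsker's inequality, the relative entropy between the two laws of the run is at least $2/9$.

A visit reveals one type. Since $\theta_1(1-\theta_1)\ge\theta_0(1-\theta_0)/2$, the relative entropy of a Bernoulli($\theta_0$) law with respect to a Bernoulli($\theta_1$) law is at most

$$\frac{(\theta_1-\theta_0)^2}{\theta_1(1-\theta_1)}\le\frac{8\alpha^2K}{(K-1)^2}\le\frac{8\alpha^2}\kappa.$$

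By the chain rule, the expected number of visits to block $l$ under $\mathbb P_0$ is at least $\kappa/(36\alpha^2)$. Summing over the blocks gives

$$W\ge\frac{q\kappa L^2}{144\,y^2}.$$

Take $q=1$, for which $y\le4\varepsilon$, and then $q=p$. Averaging the two bounds proves (14). □

## 5. Examples

**Example 1.** An approximate model can defeat both importance sampling and deterministic methods. Use the last construction with $p=q=1$ and $K=3$, and let exactly a quarter of each layer have type 1. Every member of the model is constant on the layers. For any positive fitted value $\tilde\mu$, the change of measure $q_{ij}\propto p_{ij}(s_{ij}+\tilde\mu_j)$, with $\tilde\mu_\Delta=0$, moves uniformly between layers. Its estimator is a product of $H-1$ independent types, with relative variance $(4/3)^{H-1}-1$. The one-pass algorithm needs $O(H^2/\varepsilon^2)$ visits.

Next, suppose that a deterministic algorithm makes fewer than $m/2$ visits when all types are $1/3$. Changing the unvisited types to 1 leaves its output unchanged, but multiplies $\mu_o$ by at least $2^{H-1}$. So in this class a cost independent of the number of states requires randomization. With an exact model and horizon $H$ it does not. By (10), any thinning that satisfies Lemma 2(a) gives the exact answer, and Carathéodory's theorem supplies one with at most $p$ particles.

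**Example 2.** Suppose that the first $p$ terms of a series approximate a bounded $\mu$ with uniform error $\delta_p$. Apply Proposition 1 with $r=1$ and $\phi_n\equiv p$. There are at most $4p$ particles per step on average, and

$$E|Y_n-\mu_o|\le2\delta_p\sqrt{E\tau/p}+\|\mu\|_\infty\Pr\{\tau>n\}.$$

The error of best approximation is thus *multiplied* by the Monte Carlo factor $p^{-1/2}$. No stability condition on the basis is needed. Suppose that $\tau$ has an exponential tail and that $W$ visits are allowed on average. If $\delta_p=O(p^{-s})$, taking $n$ of order $\log p$ gives error $O((W/\log W)^{-s-1/2})$. If $\delta_p$ decays geometrically, taking $n=p$ gives error $O(e^{-c\sqrt W})$ for some $c>0$.

**Example 3.** Consider an infection on $d$ sites, whose state is the time and the infected set $A$. At step $n$ a prescribed site is refreshed: it is infected with probability $\varphi_n(A)$ and healthy otherwise. Assume that $\varphi_n(\varnothing)=0$ and

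$$\varphi_n(C)\le\varphi_n(A)+\varphi_n(B)\quad\text{whenever }C\subseteq A\cup B. \tag{17}$$

We want the probability that a given site is infected after $H-1$ steps. Let $\mu_n(A)$ be this probability from set $A$ at time $n$, and identify $\varnothing$ with $\Delta$.

By (17), refreshes from $A$, $B$ and $C$ can be coupled so that the inclusion $C\subseteq A\cup B$ persists. Hence $\mu_n$ also satisfies (17), and

$$\mu_n(A)\le\sum_{k\in A}\mu_n(\{k\})\le d\,\mu_n(A).$$

The $d$ site indicators therefore form a $d$-accurate model, with unknown coefficients $\mu_n(\{k\})$. Relative error $\varepsilon$ costs $O(d^2H^2/\varepsilon^2)$ visits, each to a row with at most two entries. This holds although there are $2^d$ configurations and the probability may be arbitrarily small. For independent transmission along edges the problem is one of reliability in an acyclic network, where a polynomial scheme is already known [Feng and Guo (2024)].

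**Example 4.** Criticality calculations seek the Perron root $\rho$ of an irreducible matrix. Let $P$ be finite and irreducible with $0<\rho<1$ and right eigenvector $\psi>0$. Suppose that $\psi\le f\le K\psi$ for some $f\in V$. The scores $b=(1-\rho)\psi$ give $\mu=\psi$, and they need not be known, since the weights do not use them.

Put $R_n=w_n(\psi)/v_n(\psi)$, so that $w_n(\psi)=\rho^n\psi(o)R_1\cdots R_n$. Lemma 2(a) gives $1/K\le R_n\le K$. By (7) and (11), $R_n$ has conditional mean 1 and conditional variance at most $4\kappa/r$. For $y\ge1/K$,

$$y-1-K(y-1)^2\le\log y\le y-1.$$

The strong law for bounded martingale differences now shows that, with probability 1, every limit point of $n^{-1}\log w_n(1)$ lies in $[\log\rho-4K\kappa/r,\ \log\rho]$. With an exact model, the growth rate has no bias from population control.

## 6. Discussion

Zero variance is usually said to require the solution. For a chain with bounded lifetime and finite, readable rows, it requires only a subspace that contains the solution, at the price of $O(p)$ particles. When the subspace misses the solution, the error is controlled by the defect. Theorem 2 shows that this rate is the best possible in the worst case. Theorem 3 shows that under uniform accuracy, fitting the model removes the factor $p$ from the leading term.

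The results have limits. They concern a different algorithm from that of Kollman et al. (1999), and they do not determine its replication threshold. One run estimates one component of $\mu$. The bound (5) is in probability, and taking medians of independent runs raises the confidence. The optimality statements assume a bounded horizon, and the hard instances have long rows. A polynomial gap remains between (13) and (14) at intermediate values of $\varepsilon$.

Cost has been counted in visits. A step with $|I|$ candidate states also requires $|I|$ linear programs and $O(|I|^2)$ projections on average. We have not tried to minimize this arithmetic, and we report no numerical experiments. The bounds on visits do not depend on the length of the rows, so they cover arbitrarily fine discretizations of a transport problem, but the arithmetic grows with that length. An implementation that works directly with continuous transition kernels remains open.
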